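# Nonlinear Augmented Lagrangian and the Complexity of Its Dual Problem

Claude

*Autonomous unpublished manuscript*

The dual function of a nonlinear augmented Lagrangian need not be concave in the multiplier. We ask how far the penalty parameter must be raised to compensate for this. We answer the question for block separable penalty terms whose kernel is continuous and is uniformly differentiable at zero, with the multiplier as its gradient. Suppose that the distance from the kernel at parameter $r$ to its concave envelope in the multiplier never exceeds its increment from $r$ to $s$. Then the best dual bound at $r$ over a convex body of multipliers can be matched at $s$, to relative accuracy $\theta$, by solving $O(m\log(1/\theta))$ subproblems, where $m$ is the number of constraints. Otherwise exponentially many subproblems are needed, and it is NP-hard to distinguish an exact penalty representation at $r$ from a duality gap at $s$, even when the primal problem is a list of points. For kernels $(1/r)P(ru,v)$ with $P$ convex in $u$, the transition occurs at a fixed ratio $s/r$. The ratio is $1+\mu/\nu$ for the logarithmic-quadratic kernel, and $(a+b)^2/(4ab)$ for the hyperbolic kernel with multipliers in $[a,b]$.

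*Key words:* nonlinear augmented Lagrangian; concave envelope; least exact penalty parameter; oracle complexity; hardness of approximation

*MSC subject classification:* Primary: 90C26, 90C46, 90C60

## 1. Introduction

Lagrangian relaxation is useful in nonconvex optimization because the dual function is concave whatever the primal problem may be. Once the subproblems can be solved, the best multiplier can be found by convex programming. The quadratic augmented Lagrangian keeps this property and, under mild conditions, removes the duality gap (see Rockafellar [20]).

The theory was later extended to penalty terms $\rho(u,v,r)$ that are nonlinear in both the multiplier $v$ and the penalty parameter $r$. In Burachik et al. [8] and Wang et al. [21], zero duality gap and exact penalty representation were studied through the increment of $\rho$ in $r$. Wang et al. [21] assume nothing about the dependence on $v$, so their dual function need not be concave. Concavity in $v$ does fail for kernels in use, including the logarithmic-quadratic kernel of Auslender et al. [3] and the hyperbolic kernel of Xavier [22]. In Dolgopolik [9], concavity of the kernel is an optional axiom, which suffices for a concave dual problem.

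This suggests the following question. *Suppose that some multiplier gives an exact penalty representation with parameter $r$. For which $s\ge r$ can one efficiently find a multiplier that nearly closes the duality gap at $s$?*

Two lines of work come close to it. The first concerns the computation of penalty parameters. Lefebvre and Schmidt [13] compute an exact parameter for norm penalties in mixed-integer linear programming in polynomial time. Alessandroni et al. [1] show that finding the least exact quadratic penalty of a binary program is NP-hard. There, however, the hardness comes from the penalized subproblem itself. The second line concerns nonlinear couplings in optimal transport and economics. Loeper [15] and Figalli et al. [11] use curvature conditions to characterize the couplings that give connected contact sets or convex screening problems. Those results are qualitative and involve no penalty parameter.

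We answer the question for block separable $\rho$ whose kernel satisfies the assumptions (H₁)–(H₃) of §2. The answer is an *envelope condition*: the concavity defect of the kernel at $r$ must be at most its increment from $r$ to $s$.

- If the condition holds, then on any convex body of multipliers a polynomial number of subproblems suffices. If it fails, exponentially many are needed (Theorem 1).
- If it fails, the question is also NP-hard on instances where the primal problem and all subproblems can be solved by scanning a list (Theorem 3). The hardness is thus caused by the kernel alone.
- Under a further differentiability assumption, interior local maximizers for finite problems are governed by a stronger *tangent condition* (Theorem 2). The logarithmic-quadratic kernel violates it for every $s/r$, although it satisfies the envelope condition for $s/r\ge1+\mu/\nu$.

Taking $s=r$ shows that concavity of the kernel, in the right variable, is necessary as well as sufficient for efficient maximization of the dual function. We know of no earlier complexity lower bound caused by the multiplier dependence of an augmented Lagrangian.

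Several of our tools are borrowed. The gradient of the coupling is used as a coordinate, as in [11, 15]. The upper bound runs the center of gravity method of Levin [14] and Newman [17]. The oracle lower bound hides a random vertex, as is done for norm maximization (see Brieden et al. [7]). The reduction follows the approach of Bellare and Rogaway [5] to nonlinear programs and uses a product gadget in the style of Feige [10]; see also Barman et al. [4].

Section 2 introduces the dual problem and the envelope condition. Section 3 computes the critical ratio for several kernels. Section 4 treats maximization of the dual function, and §5 treats the least exact penalty parameter.

## 2. Dual problem and envelope condition

Fix $k\ge1$ and a convex set $V\subseteq R^k$ with nonempty interior. For $r>0$, let $U(r)\subseteq R^k$ be open and convex, with $0\in U(s)\subseteq U(r)$ for $s\ge r$.

**Definition 1.** A *kernel* is a function $\Phi(u,v,r)$ on $R^k\times V\times(0,\infty)$, finite for $u\in U(r)$ and $+\infty$ otherwise, such that:

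(H₁) $\Phi(0,v,r)=0$, and $\Phi(u,v,\cdot)$ is nondecreasing.

(H₂) $\Phi(\cdot,\cdot,r)$ is continuous on $U(r)\times V$, and for $u\in U(r)$ the function $\Phi(u,\cdot,r)$ is bounded above on bounded subsets of $V$.

(H₃) For each $r>0$,
$$\lim_{u\to0}\ \sup_{v\in V}\frac{|\Phi(u,v,r)-\langle u,v\rangle|}{\|u\|_1(1+\|v\|_\infty)}=0 .$$

**Remark 1.** Condition (H₁) follows from conditions (A₁)–(A₃) of [21]. Condition (H₃) says that $v=\nabla_u\Phi(0,v,r)$, with a uniformity that is automatic when $V$ is compact and $\nabla_u\Phi$ is continuous. This is partly a normalization. By (H₁), the gradient at $u=0$ cannot depend on $r$, so it may replace the original multiplier whenever the two are homeomorphically related. Sharp Lagrangians are excluded.

For $n$ blocks and $m=kn$, set
$$\rho(u,v,r)=\sum_{i=1}^n\Phi(u_i,v_i,r),\qquad u\in R^m,\ v\in V^n .$$
Let $f:X\to R$ and $g:X\to R^m$, and consider
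$$(P)\qquad \inf\{f(x)\mid x\in X,\ g(x)=0\},$$
whose value $M_P$ is assumed finite. If $\Phi(\cdot,v,r)$ is componentwise nondecreasing, the constraint may be replaced by $g(x)\le0$. All results and proofs below apply to both forms. In both, the augmented Lagrangian and the dual function of [21] are
$$l(x,v,r)=f(x)+\rho(g(x),v,r),\qquad \psi(v,r)=\inf_{x\in X}l(x,v,r).$$
Since $\rho(g(x),v,r)\le0$ for feasible $x$, we have $\psi\le M_P$.

**Definition 2.** A pair $(v,r)$ is *exact* if $\psi(v,r)=M_P$. The *least exact penalty parameter* $r^*\in[0,\infty]$ is the infimum of $r$ over all exact pairs.

An exact penalty representation in the sense of [21, Definition 4] also requires $l(\cdot,v,t)$ and $(P)$ to have the same minimizers for all $t\ge r$. The exact pairs in our lower bounds have this property too.

For $s\ge r$, the increment of the kernel is $\Delta_r(u,v,s)=\Phi(u,v,s)-\Phi(u,v,r)$. The concave envelope in the multiplier is
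$$\hat\Phi(u,v,r)=\sup\sum_j\theta_j\Phi(u,a_j,r),$$
where the supremum is over finite convex combinations $v=\sum_j\theta_ja_j$ with $a_j\in V$. The *envelope condition* is
$$(\mathrm{Env}_{r,s})\qquad \hat\Phi(u,v,r)-\Phi(u,v,r)\le\Delta_r(u,v,s),\qquad\forall\,(u,v)\in U(s)\times V .$$
Equivalently, $\hat\Phi(\cdot,\cdot,r)\le\Phi(\cdot,\cdot,s)$.

Call a kernel *scaled* if $\Phi(u,v,r)=(1/r)P(ru,v)$ and $U(r)=\{u\mid ru\in C\}$, where $P(\cdot,v)$ is convex on an open convex set $C\ni0$. This is the form used in [21, Examples 1 and 2]. Its *critical ratio* is
$$\kappa=\inf\{\lambda\ge1\mid(\mathrm{Env}_{1,\lambda})\text{ holds}\}\in[1,\infty].$$

**Proposition 1.** *For a scaled kernel, $(\mathrm{Env}_{r,s})$ holds if and only if $s\ge\kappa r$.*

*Proof.* Replacing $u$ by $u/r$ shows that $(\mathrm{Env}_{r,s})$ is equivalent to $(\mathrm{Env}_{1,s/r})$. By (H₁), $(\mathrm{Env}_{1,\lambda})$ persists when $\lambda$ increases. It also passes to decreasing limits of $\lambda$, because $C$ is open and $P(\cdot,v)$ is continuous. □

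## 3. Critical ratios of several types of kernels

We first treat the second order homogeneous kernels of [3, 6, 18], and then the hyperbolic kernel. In both cases $k=1$ and $C=R$.

**Proposition 2.** *Let $\phi\in C^2(R)$ satisfy $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(0)>0$. Suppose that $\phi''$ is nonnegative, bounded and quasiconcave. Then $P(u,v)=v^2\phi(u/v)$, with $V=(0,\infty)$, defines a scaled kernel, and*
$$\kappa=\sup_{t\ne0}\frac{2(\phi(t)-t)}{\phi''(0)\,t^2}.$$
*In particular, $\kappa=\phi''(+\infty)/\phi''(0)$ if $\phi''$ is nondecreasing, and $\kappa=1$ if $\phi''$ is largest at $0$.*

*Proof.* Put $q(t)=\int_0^1(1-y)\phi''(ty)\,dy$. Then $q$ is continuous, bounded and nonnegative, and $P(u,v)=uv+u^2q(u/v)$. This gives (H₂) and (H₃), and (H₁) follows from convexity. We must show that $\kappa=\lambda_0:=\sup q/q(0)$. Condition $(\mathrm{Env}_{1,\lambda})$ says that the concave envelope of $v\mapsto q(u/v)$ is at most $\lambda q(\lambda u/v)$.

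A nonnegative concave function on $(0,\infty)$ is nondecreasing. Hence this envelope tends to $\sup_v q(u/v)$ as $v\to\infty$, while $\lambda q(\lambda u/v)\to\lambda q(0)$. Taking $u=\pm1$ gives $\kappa\ge\lambda_0$.

For the converse, we may take $u=1$, after rescaling $v$ and, if necessary, replacing $\phi''(t)$ by $\phi''(-t)$. Let $G(v)=q(1/v)$. We need a concave function between $G(v)$ and $\lambda_0G(v/\lambda_0)$. By (H₁),
$$\lambda\mapsto\lambda G(v/\lambda)\ \text{ is nondecreasing.}\tag{1}$$
With $t=1/v$,
$$G''(v)=2\phi(t)-2t\phi'(t)+t^2\phi''(t)=\int_0^ty^2\,d\phi''(y).$$
Since $\phi''$ is quasiconcave, this integral is first nondecreasing and then nonincreasing in $t$. So for some $v_1\in[0,\infty]$, the function $G$ is concave on $(0,v_1)$ and convex on $(v_1,\infty)$. If $v_1=\infty$, then $G$ itself will do, by (1).

Otherwise $G$, being bounded and convex on $(v_1,\infty)$, is nonincreasing there. Thus there is $v_0\in[0,v_1]$ such that $G$ is concave and increasing on $(0,v_0)$, and nonincreasing on $(v_0,\infty)$ with limit $q(0)$. The function equal to $G$ for $v<v_0$ and to $\sup G$ for $v\ge v_0$ is a concave majorant of $G$. We compare it with $\lambda_0G(v/\lambda_0)$ in three ranges.

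- If $v<v_0$, the required bound follows from (1).
- If $v_0\le v\le\lambda_0v_0$, then (1) gives $\lambda_0G(v/\lambda_0)\ge(v/v_0)G(v_0)\ge\sup G$.
- If $v>\lambda_0v_0$, then $\lambda_0G(v/\lambda_0)\ge\lambda_0q(0)\ge\sup G$.

Hence $\kappa=\lambda_0$. The two special cases follow from the integral formula for $q$. □

**Proposition 3.** *Let $0<a<b$. The hyperbolic kernel, given by $P(u,v)=uv+\sqrt{1+u^2v^2}-1$ and $V=[a,b]$, has $\kappa=(a+b)^2/(4ab)$.*

*Proof.* Conditions (H₁)–(H₃) are clear. Put $h(t)=\sqrt{1+t^2}-1$ and $\lambda_0=(a+b)^2/(4ab)$. Let $Y$ be a random variable with finitely many values in $[a,b]$ and mean $v$. We have Kantorovich's inequality
$$\mathbb EY^2\le(a+b)v-ab\le\lambda_0v^2,\tag{2}$$
with equality when $Y\in\{a,b\}$ and $v=2ab/(a+b)$. Condition $(\mathrm{Env}_{1,\lambda})$ says that $\mathbb E\,h(uY)\le h(\lambda uv)/\lambda$ for all $u$ and $Y$. Dividing by $u^2$ and letting $u\to0$ gives $\kappa\ge\lambda_0$.

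Conversely, let $u\ne0$ and $Z=h(uY)$, so that $|u|Y=\sqrt{Z^2+2Z}$. Since $h(t)/t^2$ decreases with $|t|$, any two values of $\sqrt Z$ have ratio at most $b/a$. Applying (2) to a multiple of $\sqrt Z$ gives $\mathbb EZ\le\lambda_0(\mathbb E\sqrt Z)^2$. By Jensen's inequality for the Euclidean norm,
$$u^2v^2\ge(\mathbb EZ)^2+2(\mathbb E\sqrt Z)^2\ge(\mathbb EZ)^2+\frac2{\lambda_0}\,\mathbb EZ .$$
Solving this inequality gives $\mathbb EZ\le h(\lambda_0uv)/\lambda_0$. □

**Example 1.** Scaled kernels with $P(u,v)=\langle u,v\rangle+\sigma(u)$ or $P(u,v)=v\phi(u)$ are affine in $v$, so $\kappa=1$. This includes the exponential and modified barrier kernels.

Concavity can also be hidden. For $p>2$ and $y\ge0$, the function $[((u+y)^+)^p-y^p]/p$ of Mangasarian [16] is strictly convex in $y$ when $u>0$. Its normalized multiplier is $v=y^{p-1}$, and
$$\frac{\partial P}{\partial v}=\frac{y\,\chi(u/y)}{p-1},\qquad\chi(t)=((1+t)^+)^{p-1}-1 .$$
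Since $\chi$ is convex and $\chi(0)=0$, this derivative is nonincreasing in $y$. So $P$ is concave in $v$, and again $\kappa=1$.

**Example 2.** The logarithmic-quadratic kernel of [3] is $v^2\phi(u/v)$, where $\phi$ is the conjugate of
$$y\mapsto\frac\nu2(y-1)^2+\mu(y-\log y-1),\qquad\nu>\mu>0 .$$
Here $\phi''=1/(\nu+\mu/\phi'^{\,2})$ increases from $0$ to $1/\nu$, and $\phi''(0)=1/(\nu+\mu)$. Proposition 2 gives $\kappa=1+\mu/\nu$.

**Example 3.** In nonlinear rescaling, $\phi$ is commonly replaced for $t\ge t_0$ by its second order Taylor polynomial at some $t_0\in(0,1)$; see Polyak and Griva [18]. For the kernel $v^2\phi(u/v)$, Proposition 2 gives the following values.

| $\phi(t)$ | $\kappa$ |
|---|---|
| $e^t-1$, extrapolated at $t_0$ | $e^{t_0}$ |
| $-\log(1-t)$, extrapolated at $t_0$ | $(1-t_0)^{-2}$ |
| $t/(1-t)$, extrapolated at $t_0$ | $(1-t_0)^{-3}$ |
| $2\log((1+e^t)/2)$ | $1$ |
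| $t+\sqrt{t^2+4}-2$ | $1$ |

The last four rows come from the functions $\phi_1,\phi_2,\phi_4,\phi_5$ of [21].

## 4. Maximization of the dual function

A *call* at $(v,t)\in V^n\times(0,\infty)$ returns a minimizer $x$ of $l(\cdot,v,t)$, together with $f(x)$ and $g(x)$. The kernel is known, and only calls are counted. A convex body is a compact convex set with nonempty interior.

The lower bounds need two lemmas, in which $0<r\le s$ are fixed and $(\mathrm{Env}_{r,s})$ fails.

**Lemma 1.** *There exist rational points $\bar u\in U(s)$ and $a_1,\dots,a_d\in\operatorname{int}V$, a rational number $T$, an integer $R_0\ge1+\max_j\|a_j\|_\infty$, and $\gamma,\tau>0$ such that*
$$\frac1d\sum_{j=1}^d\Phi(\bar u,a_j,r)\ge T+\gamma .\tag{3}$$
*Moreover, with $c=\frac1d\sum_ja_j$, for all $N$ and all $v_1,\dots,v_N\in V$ with $\|v_i\|_\infty\le R_0+3$,*
$$\sum_{i=1}^N\|v_i-c\|_1\le\tau N\quad\Longrightarrow\quad\sum_{i=1}^N\Phi(\bar u,v_i,s)\le N(T-\gamma).\tag{4}$$

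*Proof.* For some $\bar u\in U(s)$ and some convex combination $c=\sum\theta_ja_j$, we have $\sum\theta_j\Phi(\bar u,a_j,r)>\Phi(\bar u,c,s)$. By continuity, we may take all these data rational, with $a_j\in\operatorname{int}V$. Repeating points makes the weights equal. Choose $T$ and $\gamma$ so that (3) holds and $\Phi(\bar u,c,s)\le T-3\gamma$, and fix $R_0$. By (H₂), there is $M>0$ such that
$$\Phi(\bar u,y,s)\le T-2\gamma+M\|y-c\|_1\qquad\text{for }y\in V,\ \|y\|_\infty\le R_0+3 .$$
Take $\tau=\gamma/M$. □

Points with small $g(x)$ impose almost linear restrictions on an exact multiplier. We use them to encode a linear system.

Fix a rational $\eta\in(0,1]$. By (H₃), summed over the blocks, there is a rational $\varepsilon>0$, independent of $n$, such that
$$|\rho(\varepsilon w,v,t)-\varepsilon\langle w,v\rangle|\le\varepsilon\eta\|w\|_1\frac{1+\|v\|_\infty}{R_0+4}\tag{5}$$
whenever $\|w\|_\infty\le1$, $v\in V^n$ and $t\in\{r,s\}$.

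Let $1\le N\le n$, and let $S$ be a finite system of inequalities $\langle w,v\rangle+b\ge0$ in $v\in R^m$, each with $\|w\|_\infty=1$. The *relaxed system* consists of the inequalities $\langle w,v\rangle+b\ge-4\eta\|w\|_1$. Define a problem $P[S]$ by the following list, in which $e_j$ denotes a unit coordinate vector.

| point | $g$ | $f$ |
|---|---|---|
| $x_0$ | $0$ | $0$ |
| box points, $1\le j\le m$ | $\pm\varepsilon e_j$ | $\varepsilon(R_0+1)$ |
| one point for each inequality of $S$ | $\varepsilon w$ | $\varepsilon(b+2\eta\lVert w\rVert_1)$ |
| $\bar x$ | $\bar u$ in the first $N$ blocks, $0$ elsewhere | $-NT$ |

Write $W=\{v\in V^n\mid\|v\|_\infty\le R_0\}$ and $\delta_0=\min\{\varepsilon\eta,\gamma\}$.

**Lemma 2.** *Suppose that $S$ has a solution in $W$. Then $x_0$ is the only optimal point of $P[S]$, so $M_P=0$. Moreover:*

(i) *If $z\in W$ solves $S$ and $\sum_{i\le N}\Phi(\bar u,z_i,r)>NT$, then $x_0$ is the only minimizer of $l(\cdot,z,t)$ for every $t\ge r$. In particular, $(z,r)$ is exact.*

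(ii) *If every solution of the relaxed system satisfies $\sum_{i\le N}\|v_i-c\|_1\le\tau N$, then $\psi(v,s)\le-\delta_0$ for all $v\in V^n$.*

*Proof.* Let $z\in W$ solve $S$. By (5), $l(x,z,r)>0$ at every point other than $x_0$ and $\bar x$. If such a point is feasible, then $f(x)\ge l(x,z,r)>0$. If $\bar x$ is feasible, then $\Phi(\bar u,\cdot,r)\le0$, so $T<0$ by (3), and $f(\bar x)>0$. This proves the first claim.

Under the hypothesis of (i), we also have $l(\bar x,z,r)>0$, and (i) follows from (H₁).

For (ii), let $v\in V^n$. If $\|v\|_\infty>R_0+3$, then some box point has
$$l(x,v,s)\le\varepsilon\Big(R_0+1-\|v\|_\infty+\frac{1+\|v\|_\infty}{R_0+4}\Big)\le-\varepsilon .$$
Suppose that $\|v\|_\infty\le R_0+3$. If $v$ violates a relaxed inequality, then the corresponding point has
$$l(x,v,s)\le\varepsilon(-4\eta+2\eta+\eta)\|w\|_1\le-\varepsilon\eta .$$
In the remaining case, (4) gives $l(\bar x,v,s)\le-\gamma N$. □

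**Theorem 1.** *Let $\Phi$ be a kernel and let $0<r\le s$.*

(i) *Suppose that $(\mathrm{Env}_{r,s})$ holds. Let $K\subseteq V^n$ be a convex body such that $l(\cdot,v,s)$ has a minimizer for each $v\in K$. Suppose that $\psi(\cdot,r)\ge M_P-B$ on $K$, and let $0<\delta<B$. Then $\lceil3m\ln(B/\delta)\rceil$ calls suffice to find $\bar v\in K$ with*
$$\psi(\bar v,s)\ge\sup_{v\in K}\psi(v,r)-\delta .$$

(ii) *Suppose that $(\mathrm{Env}_{r,s})$ fails. Then there are $\alpha,\delta_0,B_0>0$ and a convex body $Q\subseteq V$ with the following property. For all large $n$, there is a family of problems with $X$ finite, $M_P=0$ and $\psi(\cdot,r)\ge-B_0n$ on $Q^n$, each of which satisfies either*

&emsp;(Y) *$(z,r)$ is exact for some $z\in Q^n$, or*

&emsp;(N) *$\psi(v,s)\le-\delta_0$ for all $v\in V^n$.*

*Every randomized algorithm that decides between* (Y) *and* (N) *on this family, with success probability at least $2/3$, makes at least $\frac14e^{\alpha n}$ calls in the worst case. The calls may use arbitrary penalty parameters.*

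*Proof.* (i) Define
$$\hat\psi(v)=\inf\Big\{f(x)+\sum_i\hat\Phi(g_i(x),v_i,r)\ \Big|\ x\in X,\ g(x)\in U(s)^n\Big\}.$$
This function is concave, and $(\mathrm{Env}_{r,s})$ gives
$$\psi(\cdot,r)\le\hat\psi\le\psi(\cdot,s).\tag{6}$$

Let $K_1=K$. At step $j$, make a call at $(v^j,s)$, where $v^j$ is the centroid of $K_j$. The answer $x$ has $g(x)\in U(s)^n$. So $v\mapsto\sum_i\hat\Phi(g_i(x),v_i,r)$ is finite and concave on $V^n$, and it has a supergradient $p^j$ at the interior point $v^j$. By $(\mathrm{Env}_{r,s})$,
$$\hat\psi(v)\le\psi(v^j,s)+\langle p^j,v-v^j\rangle,\qquad\forall\,v\in V^n .\tag{7}$$
If $p^j=0$, output $v^j$. Otherwise put $K_{j+1}=\{v\in K_j\mid\langle p^j,v-v^j\rangle\ge0\}$.

A half-space whose boundary passes through the centroid of a convex body contains at most $1-1/e$ of its volume (Grünbaum [12]). Let $\theta=\delta/B$. After $\lceil3m\ln(1/\theta)\rceil$ steps, the remaining volume is less than $\theta^m\operatorname{vol}K$. Hence, for each $z\in K$, some point $v$ of $(1-\theta)z+\theta K$ was removed at some step $j$. By (6), (7) and weak duality,
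$$\psi(v^j,s)>\hat\psi(v)\ge(1-\theta)\psi(z,r)+\theta(M_P-B)\ge\psi(z,r)-\delta .$$
Output the $v^j$ with the largest value of $\psi(v^j,s)$.

(ii) Use Lemmas 1 and 2 with $N=n$ and $\eta\le\tau/(8k)$. Let $Q\subset\operatorname{int}V$ be a convex body containing $a_1,\dots,a_d$, and put $\bar c=(c,\dots,c)$. For $z\in W$, let $S_z$ be the system
$$\langle w,v-\bar c\rangle+\max\{\tau n/2,\ \langle w,\bar c-z\rangle\}\ge0,\qquad w\in\{-1,1\}^m .$$
The point $z$ solves $S_z$. In $P[S_z]$, we have $|f|=O(n)$, and the blocks of $g$ lie in a fixed finite subset of $U(r)$. Hence $\psi(\cdot,r)\ge-B_0n$ on $Q^n$ for a constant $B_0$.

The relaxation of $S_{\bar c}$ implies $\|v-\bar c\|_1\le\tau n$. So $P[S_{\bar c}]$ satisfies (N).

Now draw the blocks of $z$ independently and uniformly from the list $a_1,\dots,a_d$. By (3) and the law of large numbers, Lemma 2(i) applies with probability $1-o(1)$, and then $P[S_z]$ satisfies (Y). The family consists of these problems and $P[S_{\bar c}]$.

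All the problems share $X$ and $g$, and their objectives satisfy $f_z\ge f_{\bar c}$. The objectives can differ only at a point indexed by a vector $w$ with $\langle w,\bar c-z\rangle>\tau n/2$. This inner product is a sum of $n$ independent centered variables, each lying in an interval of length $2kR_0$. By Hoeffding's inequality, for each $x\in X$,
$$\Pr[f_z(x)\ne f_{\bar c}(x)]\le e^{-\alpha n},\qquad\alpha=\tau^2/(8k^2R_0^2).\tag{8}$$

Let each call return the first minimizer in a fixed ordering of $X$. Suppose that a call returns $x$ for $f_{\bar c}$ and that $f_z(x)=f_{\bar c}(x)$. Since $f_z\ge f_{\bar c}$, the same call gives the same answer for $f_z$.

Consider an algorithm that makes at most $J$ calls, and fix its random bits. By (8), its runs on $P[S_{\bar c}]$ and $P[S_z]$ coincide except with probability $Je^{-\alpha n}$. Averaging over the bits, it answers (N) on $P[S_z]$ with probability at least $2/3-Je^{-\alpha n}$. Correctness bounds this probability by $1/3+o(1)$. Thus $J\ge\frac14e^{\alpha n}$ for large $n$. □

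**Remark 2.** An algorithm with the guarantee in (i) would decide between (Y) and (N) in $O(n\log n)$ calls. So that guarantee is attainable if and only if $(\mathrm{Env}_{r,s})$ holds. For a scaled kernel, this means $s\ge\kappa r$. For $s=r$, it means that $\Phi(u,\cdot,r)$ is concave for every $u$, which is axiom (A9) of [9] at the parameter $r$, written in the normalized multiplier.

We next ask when local ascent gives the same guarantee. Assume the following at the parameter $s$.

(H₄) For $u\in U(s)$, the function $\Phi(u,\cdot,s)$ is differentiable on $\operatorname{int}V$. For each $v\in\operatorname{int}V$, we have $\nabla_v\Phi(u,v,s)=u+o(\|u\|)$ as $u\to0$.

The *tangent condition* requires, for all $u\in U(s)$, $a\in V$ and $v\in\operatorname{int}V$,
$$(\mathrm{Tan}_{r,s})\qquad\Phi(u,a,r)\le\Phi(u,v,s)+\langle\nabla_v\Phi(u,v,s),a-v\rangle .$$

**Theorem 2.** *Let $\Phi$ be a kernel satisfying* (H₄), *and let $0<r\le s$. Then $(\mathrm{Tan}_{r,s})$ is necessary and sufficient for the following property: for every problem with $X$ finite, each local maximizer $v\in\operatorname{int}V^n$ of $\psi(\cdot,s)$ satisfies $\psi(v,s)\ge\sup\psi(\cdot,r)$.*

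*If $(\mathrm{Tan}_{r,s})$ fails, then some problem with $X$ finite has an exact pair $(z,r)$, while $\psi(\cdot,s)$ has a strict local maximum below $M_P$.*

*Proof. Sufficiency.* Suppose that $\psi(z,r)>\psi(v,s)$. Every minimizer $x$ of $l(\cdot,v,s)$ satisfies
$$\langle\nabla_vl(x,v,s),z-v\rangle\ge l(x,z,r)-l(x,v,s)>0 .$$
Since $X$ is finite, $z-v$ is an ascent direction for $\psi(\cdot,s)$. So $v$ is not a local maximizer.

*Necessity.* Suppose that the condition fails at $(u,a,v)$. By (H₁), $a\ne v$. Put
$$A(y)=\Phi(y,a,r)-\Phi(y,v,s),\qquad D(y)=\langle\nabla_v\Phi(y,v,s),a-v\rangle .$$
Then $A(u)>D(u)$. By (H₃) and (H₄), both $A(y)$ and $D(y)$ equal $\langle y,a-v\rangle+o(\|y\|)$ near $0$.

Choose $y$ with $\langle y,a-v\rangle=-(A(u)+D(u))/2$. With $N+1$ blocks, set
$$g^*=(u,y/N,\dots,y/N),\quad z=(a,\dots,a),\quad\bar v=(v,\dots,v),\quad p=\nabla_v\rho(g^*,\bar v,s).$$
As $N\to\infty$,
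$$\rho(g^*,z,r)-\rho(g^*,\bar v,s)\to\frac{A(u)-D(u)}2,\qquad\langle p,z-\bar v\rangle\to\frac{D(u)-A(u)}2 .$$
Fix $N$ so that the first quantity is positive and the second is negative.

Consider the $2m$ vectors $w=-p\pm\zeta e_j$, with $\zeta>0$ so small that each has $\langle w,z-\bar v\rangle>0$. The convex hull of these vectors and $p$ contains $0$ in its interior. Let $\Gamma$ consist of $g^*$ and the vectors $\varepsilon w$. By (H₃) and (H₄), for small $\varepsilon>0$ there is $\delta>0$ such that
$$\rho(g,z,r)-\rho(g,\bar v,s)>\delta,\qquad\forall\,g\in\Gamma,$$
and the gradients $\nabla_v\rho(g,\bar v,s)$, $g\in\Gamma$, positively span $R^m$.

Take the problem whose pairs $(g,f)$ are $(0,0)$ and $(g,\,-\rho(g,\bar v,s)-\delta)$ for $g\in\Gamma$. Then $\psi(z,r)=0$, so $M_P=0$ by weak duality and $(z,r)$ is exact. At $(\bar v,s)$, all points from $\Gamma$ have the value $-\delta$. Since their gradients positively span $R^m$, the point $\bar v$ is a strict local maximizer of $\psi(\cdot,s)$. □

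**Corollary 1.** *Let $\Phi$ be a kernel of Proposition 2 with $\kappa>1$, such as the logarithmic-quadratic kernel. For every $s\ge1$, there is a problem with $X$ finite and $r^*\le1$ for which $\psi(\cdot,s)$ has a strict local maximum below $M_P$.*

*Proof.* Since $\partial P/\partial v=2v\phi(u/v)-u\phi'(u/v)=u+o(u)$, condition (H₄) holds. As $\kappa>1$, for one choice of $u=\pm1$ the function $G(v)=q(su/v)$ somewhere exceeds its limit $q(0)$ at infinity. So $G'(v)<0$ at some $v$. Condition $(\mathrm{Tan}_{1,s})$ would give
$$0\le q(u/a)\le s\,[G(v)+G'(v)(a-v)],\qquad\forall\,a>0,$$
which is false for large $a$. □

## 5. Least exact penalty parameter

We now let the algorithm see the whole problem. A problem is *listed* if $X$ is finite and the input is the list of all pairs $(g(x),f(x))$, which are rational. The kernel and the numbers $r,s$ are fixed.

An instance of Label Cover consists of a bipartite graph with edge set $E$ and maps $\pi_e:[L]\to[L]$ for $e\in E$, where $[L]=\{1,\dots,L\}$. A labeling $\ell(\cdot)$ of the vertices satisfies the edge $e=(y,y')$, with $y$ on the left, if $\pi_e(\ell(y))=\ell(y')$. We use the following theorem of Arora et al. [2] and Raz [19].

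*For every $\sigma>0$, there is $L$ such that it is NP-hard to distinguish instances in which some labeling satisfies every edge from those in which no labeling satisfies more than $\sigma|E|$ edges.*

**Theorem 3.** *Let $\Phi$ be a kernel, let $0<r\le s$, and suppose that $(\mathrm{Env}_{r,s})$ fails. Then there is $\delta_0>0$ such that the following two cases are NP-hard to distinguish for listed problems with $M_P=0$:*

(i) *some multiplier supports an exact penalty representation with parameter $r$;*

(ii) *$\psi(v,s)\le-\delta_0$ for all $v\in V^n$.*

*Proof.* Take the data of Lemma 1. Choose $\omega\in(0,1)$ with
$$k\,(8R_0\omega+4R_0\sqrt\omega+\omega)\le\tau .\tag{9}$$
Let $L$ correspond to $\sigma=\omega^2$, and put $\xi=\min\{\omega,1/(3L)\}$. Choose a rational $\zeta\in(0,1]$ with $c+\zeta e_1\in V$.

*The construction.* Given a Label Cover instance, we use two kinds of multiplier blocks. The first $N=|E|d^L$ blocks are $v_{e,h}$, indexed by edges $e$ and maps $h:[L]\to[d]$. The others are $v_{y,\ell}$, indexed by vertices $y$ and labels $\ell$. Put
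$$p_{y,\ell}=\langle e_1,v_{y,\ell}-c\rangle/\zeta .$$
Let $S$ be the following system, in which $e=(y,y')$ in the last two lines:
$$p_{y,\ell}\ge0,\qquad\sum_\ell p_{y,\ell}\le1\qquad\text{for all vertices }y,\tag{10}$$
$$p_{y,\ell}\le p_{y',\pi_e(\ell)}\qquad\text{for all }e,\ell,\tag{11}$$
$$v_{e,h}-c=\sum_\ell p_{y,\ell}\,(a_{h(\ell)}-c)\qquad\text{for all }e,h.\tag{12}$$
Each scalar equation is written as two inequalities, and each inequality is normalized to $\|w\|_\infty=1$.

Up to renaming the variables, these inequalities come from a finite set that does not depend on the instance. We can therefore fix $\eta$, independently of the instance, so that the relaxed system implies each scalar relation in (10)–(12) with error at most $\xi$. This fixes $\varepsilon$ and $\delta_0$. The point $(c,\dots,c)\in W$ solves $S$, and the listed problem $P[S]$ can be built in polynomial time.

*Satisfiable instances.* Suppose that $\ell(\cdot)$ satisfies all edges. Let $z_{y,\ell}=c+\zeta e_1$ if $\ell=\ell(y)$, and $z_{y,\ell}=c$ otherwise. For $e=(y,y')$, let $z_{e,h}=a_{h(\ell(y))}$. Then $z\in W$ solves $S$. Each index $j\in[d]$ is used in exactly $N/d$ of the first $N$ blocks. By (3) and Lemma 2(i), case (i) holds.

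*Unsatisfiable instances.* Suppose that no labeling satisfies more than $\omega^2|E|$ edges, and let $v$ solve the relaxed system. By (10), every vertex has
$$p_{y,\ell}\ge-\xi,\qquad\sum_\ell|p_{y,\ell}|\le1+\xi+2L\xi\le2 .\tag{13}$$

Call a left vertex $y$ *heavy* if $p_{y,\ell}\ge2\omega$ for some $\ell$, and give it such a label. Give each right vertex $y'$ a uniformly random label from $\{\ell\mid p_{y',\ell}\ge\omega\}$, when this set is nonempty. By (13), the set has at most $2/\omega$ elements. Label all other vertices arbitrarily.

By (11), an edge at a heavy vertex is satisfied with probability at least $\omega/2$. So at most $2\omega|E|$ edges have a heavy left end. For these edges, each coordinate of the right side of (12) has absolute value at most $4R_0$.

If $y$ is not heavy, then $|p_{y,\ell}|\le2\omega$ for all $\ell$, and (13) gives $\sum_\ell p_{y,\ell}^2\le4\omega$. For uniformly random $h$, the vectors $a_{h(\ell)}-c$ are independent and centered, with coordinates bounded by $2R_0$. Hence each coordinate of the right side of (12) has second moment at most $16R_0^2\omega$, and mean absolute value at most $4R_0\sqrt\omega$.

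Combining the two kinds of edges and using (9), we obtain
$$\frac1N\sum_{e,h}\|v_{e,h}-c\|_1\le k\,(8R_0\omega+4R_0\sqrt\omega+\xi)\le\tau .$$
By Lemma 2(ii), case (ii) holds. □

**Corollary 2.** *For a scaled kernel and any $1\le\lambda<\kappa$, it is NP-hard to distinguish listed problems with $r^*\le1$ from those with $r^*>\lambda$. In particular, it is NP-hard to approximate $r^*$ within the factor $\lambda$.*

*Proof.* Apply Proposition 1 and Theorem 3 with $r=1$ and $\lambda<s<\kappa$. In case (ii), the monotonicity of $\psi(v,\cdot)$ gives $r^*\ge s$. □

Theorem 1(i) allows an additive error. A positive lower bound on the increment, as in the generalized peak at zero property of [21], can absorb that error. For the hyperbolic kernel, this yields a threshold for ordinary polynomial time.

**Corollary 3.** *Consider the hyperbolic kernel on $[a,b]$, with $0<a<b$ rational, and fix $\lambda\ge1$. Distinguishing listed problems with $r^*\le1$ from those with $r^*>\lambda$ is NP-hard if $\lambda<(a+b)^2/(4ab)$. It can be done in polynomial time if $\lambda>(a+b)^2/(4ab)$.*

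*Proof.* The first statement follows from Proposition 3 and Corollary 2.

Let $\lambda>\kappa$. With $y=|u|v$ and $h$ as in Proposition 3,
$$\Delta_\kappa(u,v,\lambda)=h(\lambda y)/\lambda-h(\kappa y)/\kappa .$$
This expression increases with $y$ and behaves like $(\lambda-\kappa)y^2/2$ near $0$. So it is at least $c_0\min\{1,u^2\}$ for some rational $c_0>0$. Put
$$\delta=c_0\min\big(\{1\}\cup\{g_i(x)^2\mid g_i(x)\ne0\}\big).$$
This number has polynomial bit length. Let $\hat\psi$ be as in (6), with $r=1$ and $s=\kappa$.

If $r^*\le1$, then compactness of $V^n$ and continuity of $\psi$ give an exact pair $(z,1)$. Hence $\max\hat\psi=M_P$.

Suppose next that $\hat\psi(v)\ge M_P-\delta$ for some $v$. By (6), $l(x,v,\kappa)\ge M_P-\delta$ for all $x$. If $g(x)\ne0$, the increment bound gives $l(x,v,\lambda)\ge M_P$. If $g(x)=0$, then $l(x,v,\lambda)=f(x)\ge M_P$. So $(v,\lambda)$ is exact. Thus $r^*>\lambda$ implies $\max\hat\psi<M_P-\delta$.

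The value $M_P$ is found by scanning the list, so it remains to compute $\max\hat\psi$ to within $\delta/3$. Since $P(u,\cdot)$ is convex, its concave envelope is its chord over $[a,b]$. Therefore $\hat\psi$ is the minimum of $|X|$ affine functions on a box. Their coefficients involve only square roots of rationals. Rounding them to polynomially many bits and solving the resulting linear program gives the required accuracy. □

## 6. Conclusions

For block separable kernels satisfying (H₁)–(H₃), the increment in the penalty parameter determines the complexity of the dual problem at a bounded penalty. The dual bound at $r$ can be approximately matched at $s$ with polynomially many subproblems exactly when the increment covers the concavity defect. For scaled kernels this defines one number $\kappa$, and approximating the least exact penalty parameter within any smaller factor is NP-hard. The results concern the worst case as the number of blocks grows. They do not cover kernels that are nondifferentiable at zero, or penalty terms without block structure.
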